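# The Minimax Teaching Dimension of Regularized Kernel Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\epsilon$-approximate teaching dimension ($\epsilon$-TD) counts the examples needed to bring a learner within excess risk $\epsilon$ of its target. Qian et al. (2022) bound it by $O(1/\epsilon^2)$ for regularized kernel learners, under an eigenvalue condition and with no matching lower bound. This paper determines its worst-case value over all kernels bounded by one. For kernel ridge regression, we obtain an exact formula for every $\epsilon$ and every regularization coefficient $\lambda$. For the hinge loss and $\epsilon\le\lambda$, the value is $(1/\sqrt{4\lambda\epsilon}-1)^2$ up to an additive term independent of $\epsilon$, and the number of distinct inputs is determined to within one. For the hinge loss with any convex regularization function $\Omega$, the order is $\Omega^{-1}(\epsilon)/\epsilon^2$. We also give a bound in terms of the kernel eigenvalues that is tight up to a constant factor for every infinite spectrum. The proofs combine volume sampling in a modified norm with an extremal inequality for elementary symmetric polynomials.

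## 1. Introduction

In machine teaching, a teacher who knows the target hypothesis and the learning algorithm designs a training set from which the learner recovers the target. The size of the smallest such set is the teaching dimension (Goldman & Kearns, 1995). For kernel learners this size is often infinite, so one asks how many examples achieve excess risk $\epsilon$.

**Related Work.** Liu et al. (2016) determine the teaching dimension of several regularized linear learners. Kumar et al. (2021) introduce the $\epsilon$-TD and bound it by $d^{O(\log^2(1/\epsilon))}$ for Gaussian kernel perceptrons on $\mathbb R^d$. The closest work is the STARKE framework of Qian et al. (2022), which teaches an $m$-term kernel expansion and bounds its excess risk by the Nyström method. Their Theorem 5 gives $\epsilon$-TD $=O(1/\epsilon^2)$.

Stronger estimates for the length of the expansion are implicit elsewhere. Averaged stochastic subgradient descent adds one term per step and has error $O(1/(\lambda m))$ under quadratic regularization (Lacoste-Julien et al., 2012). Shalev-Shwartz et al. (2010) study related trade-offs between sparsity and accuracy. Dolbeault et al. (2023) and Chkifa et al. (2026) bound the error of recovery from function values by eigenvalue tails, up to constant factors. Size or error bounds are also known for distilled ridge regression sets (Maalouf et al., 2023) and greedy kernel quadrature (Karvonen & Santin, 2026). We therefore claim no novelty for the order $1/\epsilon$ of the expansion length, or for the order of the eigenvalue bounds.

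**Problem & Motivation.** These results estimate the teaching complexity without identifying it. For linear learners the teaching dimension is known as an exact number, and it is natural to ask for the same with kernels. There is a further difficulty with the hinge loss: a short expansion may need many examples, because each large coefficient requires repetitions.

**Our Contribution.** We prove three results, summarized in Table 1.

- For the square loss, we find the worst-case $\epsilon$-TD **exactly** (Theorem 1). Equicorrelated kernels with constant labels are the hardest instances.
- For Lipschitz convex losses, we replace the $O(1/\epsilon^2)$ bound by an explicit one (Theorem 2). It counts repetitions, and it needs neither an eigenvalue condition nor a smallness condition on the regularizer.
- For the hinge loss, we show that this bound is sharp in its first **two** terms. Its order is optimal for every convex regularizer and every infinite spectrum (Theorem 3).

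*Table 1.* Worst-case $\epsilon$-TD for $k(x,x)\le1$ as $\epsilon\to0$.

| Loss | $\Omega(u)$ | Qian et al. (2022) | This paper |
|---|---|---|---|
| Square | $\lambda u$ | $O(1/\epsilon^2)$ | exact, Equations (4) and (5) |
| Hinge | $\lambda u$ | $O(1/\epsilon^2)$ | $\frac1{4\lambda\epsilon}-\frac1{\sqrt{\lambda\epsilon}}+O_\lambda(1)$ |
| Hinge | convex | $O(1/\epsilon^2)$ | $\Theta(\Omega^{-1}(\epsilon)/\epsilon^2)$ |
| Logistic | $\lambda u$ | left open | $(1+o(1))/(16\lambda\epsilon)$ |

The following sections give the preliminaries, the general results, the case study and a discussion. The proofs are in the appendices.

## 2. Preliminaries

**Reproducing Kernel Hilbert Space (RKHS).** Let $k$ be a measurable kernel on $\mathcal X$ with separable RKHS $H$ and norm $\|\cdot\|$. We normalize $k(x,x)\le1$. (If $k(x,x)\le\kappa^2$, replace $\Omega(u)$ below by $\Omega(u/\kappa^2)$.) Write $k_x=k(x,\cdot)$ and
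$$H_m=\Big\{\sum_{j=1}^m c_jk_{x_j}: c\in\mathbb R^m,\ x_j\in\mathcal X\Big\}.$$
The Euclidean norm of $c$ is $|c|$.

For a distribution $P$ of $(x,y)$, put $\|f\|_P^2=\mathbb E f(x)^2$ and $\Sigma=\mathbb E[k_x\otimes k_x]$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenvectors $\psi_i$ whose closed span is $H_P$. With $f_i=\langle f,\psi_i\rangle$, we have
$$\sum_i\sigma_i\le1,\qquad \|f\|_P^2=\sum_i\sigma_if_i^2 .$$
Also $k_x\in H_P$ almost surely.

**Regularized Empirical Risk Minimization.** Given a finite multiset $D$ of examples, the learner outputs
$$\mathcal A(D)=\arg\min_{\theta\in H}\sum_{(x,y)\in D}\ell(\theta(x),y)+\Omega(\|\theta\|^2).$$
The loss $\ell\ge0$ is convex in its first argument. The function $\Omega$ is convex, differentiable and strictly increasing, with $\Omega(0)=0$. The objective is strictly convex and coercive, so the output is unique. As in Qian et al. (2022), the teacher may use any real labels.

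**Approximate Teaching.** The target $\theta^*$ minimizes
$$F(\theta)=\mathbb E\,\ell(\theta(x),y)+\Omega(\|\theta\|^2),$$
and the excess risk is $\Lambda(\theta)=F(\theta)-F(\theta^*)$. Among multisets with $\Lambda(\mathcal A(D))\le\epsilon$, let $\mathrm{TD}_\epsilon$ be the least size and $S_\epsilon$ the least number of distinct inputs. Their suprema over $(\mathcal X,k,P)$ are $\mathrm{TD}^*_\epsilon$ and $S^*_\epsilon$.

We assume $\mathbb E\,\ell(0,y)\le1$. Then $\|\theta^*\|\le R:=\sqrt{\Omega^{-1}(1)}$. For the square loss $(z-y)^2$ the assumption reads $\mathbb Ey^2\le1$. For the hinge loss $\max(0,1-yz)$ and the logistic loss $\log(1+e^{-yz})$, the labels under $P$ are $\pm1$.

**Available Slopes.** We assume there is $c_0\in(0,\infty]$ such that, for all $|z|\le R$ and all real $a$ with $|a|\le c_0$, some label $y$ has $a\in\partial_z\ell(z,y)$. One can take:

- $c_0=\infty$ for the square loss;
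- $c_0=1/R$ for the hinge loss, using $y=-a$;
- $c_0=1/(1+e^R)$ for the logistic loss, by continuity in $y\in[-1,1]$.

## 3. A Sharp Analysis for Arbitrary Kernels

We keep the two stages of STARKE. We first find the cost of teaching an element of $H_m$, and then determine how well $H_m$ represents the target.

### 3.1. Subset Analysis

The first lemma uses the label construction of Liu et al. (2016) and Qian et al. (2022). Its proof is in Appendix A.

**Lemma 1** (Teaching Cost on $H_m$). *If $D$ has at most $m$ distinct inputs, then $\mathcal A(D)\in H_m$. Conversely, let $\theta=\sum_{j=1}^mc_jk_{x_j}$ with $\|\theta\|\le R$. Then $\theta=\mathcal A(D)$ for some $D$ on these inputs with*
$$|D|\le m+4\,\Omega'(\|\theta\|^2)^2|c|^2/c_0^2 .$$
*For the square loss, $m$ examples suffice for every $\theta\in H_m$.*

### 3.2. Representation Ability of $H_m$

Let $e_r$ be the $r$-th elementary symmetric polynomial, with $e_0=1$ and $e_r=0$ for $r<0$. For $m\ge1$ and $a\ge0$, define
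$$V_m(a)=\sup_{N\in\mathbb N,\ N\ge m}\ \frac am\Big(1+\frac aN\Big)\Big(1-\frac{m-1}N\Big).\tag{1}$$
This function is increasing in $a$. It satisfies $V_m(a)\ge a/m$, with equality when $a\le m-1$. The proofs for this section are in Appendix B.

**Lemma 2** (Flat Spectra Are Extremal). *Let $(z_j)$ be a finite list of nonnegative numbers, and let $u_j=z_j+z_j^2$.*

*(a) If $\sum_jz_j\le a$, then $e_m(u)\le V_m(a)\,e_{m-1}(u)$.*

*(b) If $\sum_j\min(1,z_j)\le m-1$, then $e_m(u)\le e_{m-1}(u)$.*

The map $z\mapsto z+z^2$ appears because we select inputs by volume sampling in the norm $\|\cdot\|^2+\|\cdot\|_P^2/\gamma$. Volume sampling goes back to Deshpande et al. (2006). The expectation formula we use is, for $B=0$, that of Belhadji et al. (2020) in this norm. A ridge term as in Dereziński & Warmuth (2018), here of size $\gamma B$, controls the coefficients.

**Lemma 3** (Approximation by Volume Sampling). *Let $\gamma>0$, $B\ge0$, $m\ge1$, $z_i=\sigma_i/\gamma$ and $v\in H_P$. There is $\theta=\sum_{j=1}^mc_jk_{x_j}$ with*
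$$\|\theta-v\|^2+\frac{\|\theta-v\|_P^2}\gamma+\gamma B|c|^2\le\sum_iv_i^2\,\frac{(1+z_i)\nu_i}{\nu_i+z_i+z_i^2},\tag{2}$$
*where $\nu_i=V_m(1/\gamma+B-z_i)$. If $m-1\ge B+\sum_j\min(1,z_j)$, then (2) also holds with $\nu_i=1$.*

It follows that every hypothesis has a sparse approximation whose prediction error is paid for by a decrease in norm.

**Lemma 4** (Norm-Reducing Approximation). *Let $\gamma>0$ and $B\ge0$. Suppose that either*

*(a) $m\ge2$ and $m+2\sqrt m\ge1/\gamma+B$, or*

*(b) $m-1\ge B+\sum_j\min(1,\sigma_j/\gamma)$.*

*Then for every $f\in H$ there is $\theta=\sum_{j=1}^mc_jk_{x_j}$ with*
$$\|\theta\|^2+\frac{\|\theta-f\|_P^2}{\gamma}+\gamma B|c|^2\le\|f\|^2.\tag{3}$$

### 3.3. Approximate Teaching from $H_m$ to $H$

We begin with the square loss. The three theorems of this section are proved in Appendix C.

**Theorem 1** (Exact $\epsilon$-TD, Square Loss). *Let $\Omega(u)=\lambda u$. For every $m\ge1$, the supremum over $(\mathcal X,k,P)$ of $\inf_{\theta\in H_m}\Lambda(\theta)$ equals*
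$$\Lambda_m^*=\sup_{0<t<1}\left[1+\frac\lambda t+\frac{(1+t/\lambda)^2}{V_m((1-t)/\lambda)}\right]^{-1}.\tag{4}$$
*For $0<\epsilon<1/(1+\lambda)$,*
$$\mathrm{TD}^*_\epsilon=\min\{m\ge1:\Lambda^*_m\le\epsilon\},$$
*and $\mathrm{TD}^*_\epsilon=0$ for larger $\epsilon$. In particular,*
$$\mathrm{TD}_\epsilon^*=\lceil T\rceil,\qquad T=\sup_{0<t<1}\frac{\lambda(1-t)}{(t+\lambda)^2}\Big(\frac1\epsilon-1-\frac\lambda t\Big),\tag{5}$$
*whenever $T\ge1+1/\lambda$.*

**Remark.** For fixed $\lambda$ and $\epsilon\to0$, the maximizer in (5) has order $\sqrt\epsilon$. Expanding gives
$$\mathrm{TD}_\epsilon^*=\frac{1-2\sqrt{(\lambda+2)\epsilon}}{\lambda\epsilon}+O_\lambda(1).$$

We now turn to general losses. Suppose $\ell(\cdot,y)$ is $L$-Lipschitz on $[-R,R]$ for $P$-almost every $y$. Define
$$n=L^2\sup_{u>0}\frac{u}{(\epsilon+\Omega(u))^2},\qquad B=\frac{2\sqrt{\Omega'(R^2)\,\epsilon n}}{c_0}.\tag{6}$$
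For $\Omega(u)=\lambda u$, these are $n=L^2/(4\lambda\epsilon)$ and $B=L/c_0$.

**Theorem 2** (Upper Bound of $\epsilon$-TD, Any Kernel). *With $n$ and $B$ as in (6),*
$$S_\epsilon\le\max\big\{2,\lceil(\sqrt{n+1}-1)^2\rceil\big\}$$
*and*
$$\mathrm{TD}_\epsilon\le\min\Big\{(\sqrt n-1)^2,\ \sum_j\min(1,n\sigma_j)\Big\}+2B+2.\tag{7}$$

The next theorem shows that both terms in the minimum are necessary, as is the dependence on $\Omega$.

**Theorem 3** (Tightness, Hinge Loss). *Consider the hinge loss, so that $L=1$.*

*(a) Let $\Omega(u)=\lambda u$, $\epsilon\le\lambda$ and $n=1/(4\lambda\epsilon)>1$. Then*
$$0\le S^*_\epsilon-\lceil(\sqrt n-1)^2\rceil\le1,\qquad 0\le\mathrm{TD}^*_\epsilon-(\sqrt n-1)^2\le2+\frac2{\sqrt\lambda}.$$

*(b) For every $\Omega$ and all sufficiently small $\epsilon$, we have $n/16\le\mathrm{TD}^*_\epsilon\le n$. Hence $\mathrm{TD}^*_\epsilon=\Theta(\Omega^{-1}(\epsilon)/\epsilon^2)$.*

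*(c) Let $\Omega(u)=\lambda u$, and let $\sigma_1\ge\sigma_2\ge\cdots>0$ be any infinite sequence with sum at most one. There is a single pair $(k,P)$ with these eigenvalues such that, for all sufficiently small $\epsilon$,*
$$\mathrm{TD}_\epsilon\ge\frac16\sum_j\min(1,n\sigma_j).$$

**Remark.** By (b), the rate $1/\epsilon^2$ is not attained by any fixed regularizer. The regularizer $\|\theta\|^p$ with $p\ge2$ gives $\Theta(\epsilon^{-2+2/p})$, so the exponent 2 is approached as $p\to\infty$.

## 4. Theoretical Case Study

In this section $\Omega(u)=\lambda u$ with $\lambda$ fixed. The proofs are in Appendix D.

### 4.1. Gaussian, Exponential and Laplacian Kernels

These kernels have the form $e^{-a|x-x'|^2}$ or $e^{-a|x-x'|}$ with $a>0$. In the worst case they are as hard to teach as arbitrary kernels.

**Corollary 1** (Worst-Case $\epsilon$-TD). *Fix one of these kernels.*

*(a) Equation (5) and Theorem 3(a) remain valid if the supremum is restricted to this kernel on finite subsets $\mathcal X$ of Euclidean spaces.*

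*(b) Let $\mathcal X=\mathbb R^d$ for any fixed $d\ge1$. For the hinge loss and sufficiently small $\epsilon$,*
$$\frac1{16\lambda\epsilon}\le\sup_P\mathrm{TD}_\epsilon\le\frac1{4\lambda\epsilon}.$$

For a fixed distribution, the eigenvalue term in (7) gives smaller bounds.

**Corollary 2** ($\epsilon$-TD for a Fixed Distribution). *In the setting of Theorem 2, every fixed pair $(k,P)$ has $\mathrm{TD}_\epsilon=o(1/\epsilon)$. If the inputs have bounded support in $\mathbb R^d$, then*
$$\mathrm{TD}_\epsilon\le\frac{1+o(1)}{d!}\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^d$$
*for the Gaussian kernel, and $\mathrm{TD}_\epsilon=O(\epsilon^{-d/(d+1)})$ for the exponential and Laplacian kernels.*

### 4.2. Kernel Logistic Regression

Qian et al. (2022) leave the logistic loss for future work. Theorem 2 already covers it, and a change of sampling measure gives the sharp constant.

**Corollary 3** ($\epsilon$-TD, Logistic Loss). *As $\epsilon\to0$, $\mathrm{TD}^*_\epsilon=(1+o(1))/(16\lambda\epsilon)$.*

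## 5. Discussion and Conclusion

This paper determines the worst-case $\epsilon$-TD exactly for kernel ridge regression, and up to an additive constant for the kernel SVM with fixed $\lambda$. The upper bounds need only inputs from the support of $P$, whereas the lower bounds allow any input in $\mathcal X$.

Some gaps remain. For the hinge loss, the number of distinct inputs is undetermined by one, and we do not know whether the $O(\lambda^{-1/2})$ further examples are needed. On $\mathbb R^d$ with $d$ fixed, Corollary 1 leaves a factor of four. Teaching with labels restricted to $\pm1$ is a different problem that our upper bounds do not address.

## A. Proofs in Section 3.1

*Proof of Lemma 1.* Projecting onto the span of the $k_x$ occurring in $D$ preserves the losses and does not increase the norm. The first claim follows by uniqueness of the output.

For the converse, put $\lambda'=\Omega'(\|\theta\|^2)$, $a_j=2\lambda'|c_j|/c_0$ and $r_j=\max(1,\lceil a_j\rceil)$. Choose $y_j$ with
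$$-2\lambda'c_j/r_j\in\partial_z\ell(\theta(x_j),y_j).$$
This is possible because $|\theta(x_j)|\le R$. Let $D$ contain $r_j$ copies of $(x_j,y_j)$. Then zero is a subgradient of the learner's objective at $\theta$, so $\mathcal A(D)=\theta$. The size bound follows from $r_j\le1+a_j^2$. For the square loss, use one copy with $y_j=\theta(x_j)+\lambda'c_j$. □

## B. Proofs in Section 3.2

### B.1. Proof of Lemma 2

By Newton's inequalities, the elementary symmetric polynomials of a nonnegative list form a log-concave sequence without internal zeros. Hence, for $\nu\ge0$,
$$e_r<\nu e_{r-1}\quad\Longrightarrow\quad e_{r'}\le\nu e_{r'-1}\ \text{ for all }r'\ge r.\tag{8}$$

**(a)** We vary two coordinates at a time, in the manner of Hoeffding (1956). Put $\nu=V_m(a)$ and $G(z)=e_m(u)-\nu e_{m-1}(u)$. Suppose the maximum of $G$ on $\{z\ge0:\sum z_j\le a\}$ is positive, and take a maximizer with the fewest nonzero entries.

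Suppose two of its positive entries differ, say $z_1\ne z_2$. Keep $s=z_1+z_2$ and all other entries fixed, and vary $p=z_1z_2$ in $[0,s^2/4]$. Let $g_r=e_r-\nu e_{r-1}$, evaluated at $(u_j)_{j\ge3}$. Then
$$G=g_m+(u_1+u_2)\,g_{m-1}+u_1u_2\,g_{m-2},$$
where
$$u_1+u_2=s+s^2-2p,\qquad u_1u_2=p(1+s+p).$$
If $g_{m-2}<0$, then (8) gives $G\le0$, which is false. So $g_{m-2}\ge0$, and $G$ is convex in $p$. It has a maximum at an interior value of $p$, so it is constant. Taking $p=0$ produces a maximizer with fewer nonzero entries, a contradiction.

The maximizer therefore has $N$ equal nonzero entries, with sum $a'\le a$. Since $G>0$, we have $N\ge m$. But then
$$\frac{e_m(u)}{e_{m-1}(u)}=\frac{a'}N\Big(1+\frac{a'}N\Big)\frac{N-m+1}m\le V_m(a),\tag{9}$$
which contradicts $G>0$.

**(b)** This is a form of Darroch's (1964) relation between the mode and the mean of a sum of Bernoulli variables. Suppose $e_m>e_{m-1}$. Then $e_{m-1}>0$ and some $z_j$ is positive. Let the superscript $(j)$ denote omission of $u_j$. We have
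$$e_m-e_{m-1}=\big(e_m^{(j)}-e_{m-1}^{(j)}\big)+u_j\big(e_{m-1}^{(j)}-e_{m-2}^{(j)}\big),$$
so (8) forces $e^{(j)}_{m-1}\ge e^{(j)}_{m-2}$. Thus $e_{m-1}\ge(1+u_j)e^{(j)}_{m-2}$, and
$$m-1=\sum_j\frac{u_je^{(j)}_{m-2}}{e_{m-1}}\le\sum_j\frac{u_j}{1+u_j}<\sum_j\min(1,z_j).$$
This contradicts the hypothesis. □

### B.2. Proof of Lemma 3

Let $M=I+\Sigma/\gamma$, $\phi(x)=M^{1/2}k_x$, $w=M^{1/2}v$ and $u_i=z_i+z_i^2$. The second-moment operator of $\phi(x)$ is diagonal in $(\psi_i)$, with entries $\gamma u_i$. The left side of (2) equals
$$\Big\|w-\sum_jc_j\phi(x_j)\Big\|^2+\gamma B|c|^2.\tag{10}$$
Define $E_r$ by $\sum_rE_r\zeta^r=e^{B\zeta}\prod_j(1+u_j\zeta)$, and define $E_r^{(i)}$ by omitting the $i$-th factor. If $E_m=0$, then $B=0$ and $\dim H_P<m$. In that case $v\in H_m$ and (2) is trivial. Assume $E_m>0$.

Draw $x_1,\dots,x_m$ independently from the input distribution. Let $K$ be the Gram matrix of the $\phi(x_j)$, let $b_j=\langle\phi(x_j),w\rangle$, and set
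$$A=\det(K+\gamma BI),\qquad A^+=\det\begin{pmatrix}K+\gamma BI&b\\ b^T&\|w\|^2\end{pmatrix}.$$
When $A>0$, the Schur complement formula shows that $A^+/A$ is the minimum of (10) over $c$. When $A=0$, also $A^+=0$.

For an index set $J$ of size $r$, let $D_J=\det(\langle\phi(x_j),\psi_i\rangle)_{j\le r,\,i\in J}$. Expanding the determinants and using independence gives
$$\mathbb E[D_JD_{J'}]=r!\,\gamma^r\,\mathbb 1\{J=J'\}\prod_{i\in J}u_i .$$
By the Cauchy–Binet formula, the Gram determinant of $\phi(x_1),\dots,\phi(x_r)$ has mean $r!\gamma^re_r(u)$. If $w$ is appended, expanding each minor along $w$ gives the mean $r!\gamma^r\sum_iw_i^2e_r^{(i)}(u)$.

Now expand $A$ and $A^+$ in powers of $\gamma B$. Each subset of $r$ sample points contributes its Gram determinant, without or with $w$, times $(\gamma B)^{m-r}$. Therefore
$$\mathbb EA=m!\gamma^mE_m,\qquad\mathbb EA^+=m!\gamma^m\sum_iw_i^2E_m^{(i)}.$$
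So the $A$-weighted average of the minimum of (10) is exactly
$$\sum_iv_i^2(1+z_i)\frac{E_m^{(i)}}{E_m^{(i)}+u_iE_{m-1}^{(i)}},\tag{11}$$
and some sample does at least as well.

It remains to show $E_m^{(i)}\le\nu_iE_{m-1}^{(i)}$. Apply Lemma 2 to the list consisting of the $z_j$ with $j\le r$ and $j\ne i$, together with $r$ copies of $B/r$. As $r\to\infty$, the polynomials $e_m$ and $e_{m-1}$ in that lemma converge to $E_m^{(i)}$ and $E_{m-1}^{(i)}$. The list has sum at most $1/\gamma+B-z_i$, so part (a) gives the first choice of $\nu_i$. Part (b) gives the second. □

### B.3. Proof of Lemma 4

Define $v\in H_P$ by $v_i=f_iz_i/(1+z_i)$. Completing the square gives, for every $\theta$,
$$\|\theta\|^2+\frac{\|\theta-f\|_P^2}\gamma=\|\theta-v\|^2+\frac{\|\theta-v\|_P^2}\gamma+\sum_i\frac{f_i^2z_i}{1+z_i}.$$
For the $\theta$ of Lemma 3, the left side of (3) is thus at most
$$\sum_i\frac{f_i^2}{1+z_i}\Big(z_i+\frac{z_i^2\nu_i}{\nu_i+z_i+z_i^2}\Big).$$
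The $i$-th term is at most $f_i^2$ provided that
$$\nu_i(z_i-1)\le z_i.\tag{12}$$
In case (b) we have $\nu_i=1$, and (12) holds.

In case (a) we need only consider $z=z_i>1$. Put $a=1/\gamma+B-z$, $b=m-1$ and $g=\sqrt{bm}$. The AM–GM inequality gives
$$\nu_i=\sup_{N\ge m}\frac{(b+ab/N)(a-ab/N)}{bm}\le\frac{(a+b)^2}{4g^2}.$$
With $q=\sqrt{z/(z-1)}>1$, it suffices to prove $a+b\le2gq$. We have
$$z=1+\frac1{q^2-1}\ge\frac34+\frac1{2(q-1)},$$
so AM–GM gives $z+2gq\ge\frac34+2g+2\sqrt g$. For $m\ge2$,
$$g\ge m-\tfrac35\ge\big(\sqrt m-\tfrac14\big)^2.$$
Hence
$$z+2gq\ge2m+2\sqrt m-\tfrac{19}{20}>(m+2\sqrt m)+(m-1)\ge z+a+b,$$
which proves (12). □

## C. Proofs in Section 3.3

**Equicorrelated instances.** For $0<t<1$ and $N\ge m$, let $\mathcal I(t,N)$ be the following instance. The input is uniform on a set $\mathcal X$ of $N+1$ points, the label is $y=1$, and
$$k(x,x)=1,\qquad k(x,x')=\rho:=t-\frac{1-t}N\quad(x\ne x').$$
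The Gram matrix divided by $N+1$ has eigenvalue $t$ on constants and $(1-t)/N$ on their orthogonal complement. So $k$ is positive definite, and these are the eigenvalues of $\Sigma$.

The mean embedding $v=\mathbb Ek_x$ is the constant function $t$, and $\|v\|^2=t$. If $\Pi$ projects onto the span of $m$ distinct kernel sections, then $\|\Pi v\|^2=mt^2/(1+(m-1)\rho)$. Thus
$$\|v\|^2-\|\Pi v\|^2\longrightarrow\Big(\frac1t+\frac m{1-t}\Big)^{-1}\qquad(N\to\infty).\tag{13}$$

### C.1. Proof of Theorem 1

For the square loss,
$$\theta^*=(\Sigma+\lambda)^{-1}\mathbb E[yk_x]\in H_P,\qquad\Lambda(\theta)=\lambda\|\theta-\theta^*\|^2+\|\theta-\theta^*\|_P^2 .$$
Put $\eta_i=\mathbb E[y\psi_i(x)]/\sqrt{\sigma_i}$. Then $\theta_i^*=\sqrt{\sigma_i}\,\eta_i/(\sigma_i+\lambda)$, and Bessel's inequality gives $\sum\eta_i^2\le1$.

Apply Lemma 3 to $\theta^*$ with $\gamma=\lambda$ and $B=0$. Some $\theta\in H_m$ satisfies
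$$\Lambda(\theta)\le\sum_i\eta_i^2\,\frac{z_i}{1+z_i}\cdot\frac{\nu_i}{\nu_i+z_i+z_i^2},\qquad\nu_i=V_m\Big(\frac{1-\sigma_i}\lambda\Big).\tag{14}$$
The factor multiplying $\eta_i^2$ is the expression in (4) at $t=\sigma_i$, or zero if $\sigma_i=1$. Hence $\Lambda(\theta)\le\Lambda^*_m$.

For the converse, take $\mathcal I(t,N)$. The weight $A$ in Appendix B.2 is positive exactly when the $m$ inputs are distinct. By symmetry, all such choices give the same minimum of (10). So (11) equals $\min_{H_m}\Lambda/\lambda$. Only the constant eigenfunction contributes, with $\eta_i^2=1$. By the equality in (9), its ratio $E_m^{(i)}/E^{(i)}_{m-1}$ is the $N$-th expression in (1) with $a=(1-t)/\lambda$. Taking the supremum over $N$ and $t$ proves (4).

The empty set teaches $0$, and
$$\Lambda(0)=\sum_i\frac{\eta_i^2\sigma_i}{\sigma_i+\lambda}\le\frac1{1+\lambda},$$
with equality for $k\equiv1$ and $y=1$. Together with Lemma 1, this gives the formula for $\mathrm{TD}^*_\epsilon$.

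Finally, $V_m(a)\ge a/m$ shows that $\Lambda_m^*\le\epsilon$ implies $m\ge T$. For $m\ge1+1/\lambda$ we have $V_m((1-t)/\lambda)=(1-t)/(\lambda m)$, so the two conditions are equivalent. This proves (5). □

### C.2. Proof of Theorem 2

Apply Lemma 4 with $f=\theta^*$ and $\gamma=1/n$, for the moment with any $B\ge0$. Then $\|\theta\|\le\|\theta^*\|\le R$. Put $w=n\|\theta-\theta^*\|_P^2$ and $\lambda'=\Omega'(\|\theta\|^2)$. A convex function vanishing at zero is superadditive, so (3) gives
$$\Omega(\|\theta^*\|^2)\ge\Omega\big(\|\theta\|^2+B|c|^2/n\big)+\Omega(w)\ge\Omega(\|\theta\|^2)+\lambda'B|c|^2/n+\Omega(w).$$
The expected losses of $\theta$ and $\theta^*$ differ by at most $L\sqrt{w/n}$. By (6), this is at most $\epsilon+\Omega(w)$. Therefore
$$0\le\Lambda(\theta)\le\epsilon-\lambda'B|c|^2/n.\tag{15}$$

Taking $B=0$ in condition (a) of Lemma 4 and applying Lemma 1 gives the bound on $S_\epsilon$.

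Now take $B$ from (6). If $c_0=\infty$, Lemma 1 needs no repetitions. Otherwise (15) bounds their number by
$$\frac{4\lambda'^2|c|^2}{c_0^2}\le\frac{4\,\Omega'(R^2)\,\epsilon n}{c_0^2B}=B.$$
Condition (a) holds for
$$m=\max\big\{2,\lceil(\sqrt{n+B+1}-1)^2\rceil\big\}\le(\sqrt n-1)^2+B+2.$$
Condition (b) holds for $m=1+\lceil B+\sum_j\min(1,n\sigma_j)\rceil$. Adding $B$ to either value proves (7). □

### C.3. Proof of Theorem 3

All lower bounds use $y=1$ and $v=\mathbb Ek_x$. Then
$$F(\theta)\ge1-\langle v,\theta\rangle+\Omega(\|\theta\|^2),\tag{16}$$
with equality if $\theta\le1$ almost surely. Suppose $\Omega(u)=\lambda u$ and $v\le2\lambda$ almost surely. Then $v/(2\lambda)$ minimizes the right side of (16) and attains equality. It is therefore $\theta^*$, and
$$\Lambda(\theta)\ge\frac{\|v-2\lambda\theta\|^2}{4\lambda}.\tag{17}$$

**(a)** The upper bounds follow from Theorem 2, since $B=1/\sqrt\lambda$ and $(\sqrt{n+1}-1)^2<(\sqrt n-1)^2+1$.

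For the lower bounds, take $\mathcal I(t,N)$ with $t=1/\sqrt n$. The assumption $\epsilon\le\lambda$ says that $t\le2\lambda$. If $m<(\sqrt n-1)^2$, then $1/t+m/(1-t)<n$. For large $N$, (13) and (17) give $\Lambda>\epsilon$ throughout $H_m$. Lemma 1 finishes the proof.

**(b)** Put $u_0=\Omega^{-1}(\epsilon)$. By convexity, $\Omega(u)\ge\epsilon u/u_0$ for $u\ge u_0$. It follows that
$$\frac{u_0}{4\epsilon^2}\le n\le\frac{u_0}{\epsilon^2}.$$
Since $\Omega(u)=O(u)$ near zero, $n\to\infty$ as $\epsilon\to0$. Also $B=o(\sqrt n)$, so (7) gives $\mathrm{TD}^*_\epsilon\le n$ for small $\epsilon$.

Let $m$ be the largest integer below $n/16$. Take the uniform distribution on $4m$ points with $k(x,x')=\mathbb 1\{x=x'\}$. Put
$$p=\frac1{4\sqrt m},\qquad J(s)=\max_{r\ge0}\{sr-\Omega(r^2)\}.$$
Here $\|v\|=2p$, and the projection of $v$ onto any $m$ sections has norm at most $p$. By (16), $F\ge1-J(p)$ on $H_m$.

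The maximizer $r$ for $J(2p)$ satisfies $\Omega(r^2)\le r$, so it is bounded independently of $m$. For small $\epsilon$, the constant function $rv/\|v\|=2pr$ is thus at most one, and $F(\theta^*)\le1-J(2p)$.

The function $J$ is convex with $J(0)=0$. Hence $\Lambda\ge J(2p)-J(p)\ge J(p)$ on $H_m$. Finally, $p^2n>1$ and (6) imply $J(p)>\epsilon$.

**(c)** Lower bounds by eigenvalue tails are known for the integration of periodic functions (Krieg & Vybíral, 2023). We use a dyadic construction.

Let the input be uniform on $\{0,1\}^{\mathbb N}$. Order the Walsh functions $\chi_1=1,\chi_2,\dots$ so that the first $2^l$ span the functions of the first $l$ bits. Choose $l_0$ with $t:=\sigma_{2^{l_0}}\le2\lambda$. Let $\sigma'$ be $\sigma$ with entries $1$ and $2^{l_0}$ exchanged, and set
$$k(x,x')=\sum_j\sigma_j'\chi_j(x)\chi_j(x').$$
This kernel has the required eigenvalues and $k(x,x)\le1$. Since $v\equiv t$, (17) applies.

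For $l\ge l_0$ put $\Delta_l=\sigma_{2^l}-\sigma_{2^{l+1}}$. Then $\sum_l\Delta_l=t$ and $\sum_{l:\,2^l\ge j}\Delta_l\le\sigma_j'$. Let $m\ge2^{l_0}$, let $\mu$ be the uniform measure minus $\sum_{j=1}^mc_j\delta_{x_j}$, and let $C=\sum c_j$.

The first $l$ bits divide $\mathcal X$ into $2^l$ cells $Q$, and at most $m$ of them contain an $x_j$. Parseval's identity and Cauchy–Schwarz give
$$\sum_{j\le2^l}\mu(\chi_j)^2=2^l\sum_Q\mu(Q)^2\ge1-2C+\frac{2^lC^2}m.$$
The left side is also at least $\mu(\chi_1)^2=(1-C)^2$. Consequently,
$$\Big\|v-\sum_jc_jk_{x_j}\Big\|^2=\sum_j\sigma'_j\mu(\chi_j)^2\ge t(1-C)^2+\frac{C^2}m\sum_l\Delta_l(2^l-m)_+ .$$
With $\tau=\sum_{j>2m}\sigma_j$, we have
$$\sum_l\Delta_l(2^l-m)_+=\sum_{j>m}\sigma_{2^{\lceil\log_2j\rceil}}\ge\sum_{j>m}\sigma_{2j-1}\ge\frac\tau2.$$
Minimizing over $C$ and using (17), we obtain on $H_m$
$$4\lambda\Lambda\ge\Big(\frac1t+\frac{2m}\tau\Big)^{-1}>0.$$
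For small $\epsilon$, this forces $m:=\mathrm{TD}_\epsilon\ge2^{l_0}$, and then $n\le1/t+2m/\tau$. Once $n\ge2/t$, it follows that $n\tau\le4m$. Hence $\sum_j\min(1,n\sigma_j)\le2m+n\tau\le6m$. □

## D. Proofs in Section 4

### D.1. Proof of Corollary 1

**(a)** The lower bounds in (5) and Theorem 3(a) use $\mathcal I(t,N)$ only for fixed $t$ and large $N$, where $0<\rho<1$. Each of the kernels realizes this instance on the vertices of a regular simplex of suitable edge length.

**(b)** The upper bound follows from Theorem 3(b). For the lower bound, let $m$ be the largest integer below $1/(16\lambda\epsilon)$. Take $y=1$ and the uniform distribution on $2m$ points at mutual distances greater than $2r$. We let $r\to\infty$ with $m$ fixed. On the support, $v\to1/(2m)$, so (17) applies when $\epsilon$ is small.

Let $\xi_1,\dots,\xi_m\in\mathbb R^d$ be arbitrary. We can choose $m$ support points $x$ at distance at least $r$ from every $\xi_j$. For each of them there is $f_x\in H$ that vanishes at all $\xi_j$ and satisfies $\|f_x-k_x\|=o(1)$, uniformly in the $\xi_j$:

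- For the exponential and Laplacian kernels, $H$ is the Sobolev space of order $(d+1)/2$. Compactly supported functions are dense in it, and its norm is translation invariant.
- For the Gaussian kernel, take
$$f_x(\xi)=k(x,\xi)\prod_{j=1}^m\Big(1-\frac{\langle\xi-x,\xi_j-x\rangle}{|\xi_j-x|^2}\Big).$$
The product is a polynomial in $\xi-x$ of degree at most $m$ whose nonconstant coefficients are $O(1/r)$. Each monomial in $\xi-x$ times $k_x$ lies in $H$, with norm independent of $x$.

The sum $f$ of these $m$ functions is orthogonal to every $k_{\xi_j}$. It satisfies $\langle v,f\rangle\to1/2$ and $\|f\|^2\to m$. By (17), $\inf_{H_m}\Lambda\ge1/(16\lambda m)-o(1)$, which exceeds $\epsilon$ for large $r$. □

### D.2. Proof of Corollary 2

By dominated convergence, $\sum_j\min(1/n,\sigma_j)\to0$. The first claim follows from (7).

For any finite-dimensional subspace $U$ of a feature space of $k$, Ky Fan's principle gives
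$$\sum_j\min(1,n\sigma_j)\le\dim U+n\,\mathbb E\operatorname{dist}(k_x,U)^2.$$

For the Gaussian kernel, rescale to $k(x,x')=e^{-|x-x'|^2/2}$ and suppose $|x|\le r$ on the support. The features are $e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$. Keeping those with $|\alpha|\le q$ gives the bound
$$\binom{q+d}d+\frac{n\,r^{2q+2}}{(q+1)!}.$$
The second term is at most one for some $q=(1+o(1))\log n/\log\log n$.

For the other two kernels, $\|k_x-k_{x'}\|^2\le2a|x-x'|$. A net of $O(q^d)$ points with mesh $O(1/q)$ gives the bound $O(q^d+n/q)$. Take $q=\lceil n^{1/(d+1)}\rceil$. □

### D.3. Proof of Corollary 3

*Upper bound.* Put $q=1/(1+e^{y\theta^*(x)})$ and $\bar q=\mathbb Eq$. Optimality gives $2\lambda\theta^*=\mathbb E[qyk_x]$, so
$$\mathbb E\Big[q\log\frac{1-q}q\Big]=2\lambda\|\theta^*\|^2\ge0.$$
The integrand is concave in $q$, and Jensen's inequality yields $\bar q\le1/2$. The loss has second derivative at most $1/4$, so
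$$\Lambda(\theta^*+h)\le\lambda\|h\|^2+\|h\|_P^2/8.$$

Set
$$\beta=\frac{\bar q}{4\lambda\epsilon},\qquad W(x)=\beta\,\mathbb E[q\mid x]+\frac1{8\lambda},\qquad Z=\mathbb EW\le\frac1{16\lambda\epsilon}+\frac1{8\lambda}.$$
Let $P'$ have density $W/Z$ with respect to $P$. Then $\theta^*=\mathbb E_{P'}[f(x)k_x]$ with $f=Z\,\mathbb E[qy\mid x]/(2\lambda W)$. In the eigenbasis for $P'$, Bessel's inequality gives
$$\sum_i\frac{(\theta_i^*)^2}{\sigma_i}\le\|f\|_{P'}^2\le\frac{Z\bar q}{4\lambda^2\beta}=\frac{Z\epsilon}\lambda .$$

Apply Lemma 3 to $P'$ and $\theta^*$ with $\gamma=1/Z$, $B=1$, $m=\lceil Z\rceil+2$ and $\nu_i=1$. We have $(1+z)/(1+z+z^2)\le1/z$ and $Z\|h\|_{P'}^2\ge\|h\|_P^2/(8\lambda)$. Therefore
$$\Lambda(\theta)+\lambda|c|^2/Z\le\epsilon.$$
In particular, $|c|^2=O_\lambda(1)$. For small $\epsilon$ we also have $\lambda\|\theta\|^2\le\log2+\epsilon\le1$. Lemma 1 now gives $\mathrm{TD}_\epsilon\le1/(16\lambda\epsilon)+O_\lambda(1)$.

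*Lower bound.* Take $\mathcal I(t,N)$ and use
$$0\le\log(1+e^{-z})-\log2+z/2\le z^2/8.$$
On $H_m$ this gives $F\ge\log2-\|\Pi v\|^2/(16\lambda)$, while
$$F\Big(\frac v{4\lambda}\Big)\le\log2-\frac t{16\lambda}+\frac{t^2}{128\lambda^2}.$$
Choose $t=m^{-2/3}$ and let $N$ be large. By (13), $\inf_{H_m}\Lambda\ge(1-o(1))/(16\lambda m)$ as $m\to\infty$. Lemma 1 completes the proof. □
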